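# Sharp Limits for Learning Social Circles from Multi-View Graphs with Independently Missing Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

A social graph built from interaction records misses many ties, and a missing tie looks the same as an absent one. Earlier work bounds the bias this causes in spectral clustering. This paper asks how much of the bias any method can remove.

We assume that ties are recorded independently, each at its own unknown rate above a known floor, and that non-ties are never recorded. The hidden graph on $n$ alters is arbitrary, except that every tie has effective resistance at most $1/d$, where $d=o(n)$. The floor guarantees each tie $\lambda=O(1)$ expected sightings, and $D=\lambda d$ must exceed every power of $\ln n$.

For four models of the views, we determine up to a factor $1+o(1)$ the smallest factor $\kappa^*$ within which the hidden Laplacian can be estimated. For Poisson interaction counts, $\kappa^*=\coth^2\sqrt{\lambda\ln D}$. For $T\le\log_4D$ independent binary views that show a tie with a common probability, bounded below by $p\le 1/2$, we get $\kappa^*=\coth^2(T\operatorname{artanh}\sqrt p)$. When $pT^2$ is small this is about $1/(pT^2)$, whereas the union of the views gives about $1/(pT)$.

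The same number is a sharp threshold in the block model with a fixed number of circles and known densities. If the ratio of the two densities exceeds $\kappa^*$ by a constant factor, the circles can be recovered exactly in polynomial time. If it falls short by a constant factor, some assignment of rates makes every method no better than guessing.

## 1 Introduction

Much of what is known about online social networks comes from recorded interactions such as replies and re-tweets. A basic use of these records is to divide the friends of a user, called alters, into social circles [2]. Each kind of record gives one view of the user's ego-net, and multi-view spectral clustering [3] is a common way to combine the views.

Lan, Yang, Li, Luo and Huan [1] pointed out that such views are probably incomplete. Data are collected for a short time, and some friends rarely interact. A zero entry may therefore stand for an absent tie or an unobserved one. They bounded the resulting change in the clustering in terms of the difference between the observed and complete Laplacians. They also proposed a heuristic that trusts only the non-zero entries of sparse views.

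Their bound depends on the unobserved part of the graph, and it concerns one clustering method. This leaves a more basic question: *if we know neither which ties are missing nor how likely each one is to be missed, how well can any method recover the complete graph and its circles?*

The difficulty is that visibility varies from tie to tie. A dense group of quiet friends can leave the same traces as a sparse group of talkative ones. Repeated sightings help to tell the two apart, but only up to a point. We locate that point for independently recorded ties, in the absence of false ties. There are three contributions.

1. **A reduction for every view model** (Theorems 1 and 2). One scalar function governs two tasks. The first is estimating the Laplacian of a graph whose ties have small effective resistance. The second is recovering the circles of a block model. The sufficient and necessary conditions match up to a factor $\ln n$ in the degree and an arbitrarily small constant slack in the ratio. The sufficient conditions are met by fusing the views entry by entry.

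2. **Exact limits for four view models** (Theorem 3). We compute the limit, including its leading constant, under the growth assumption in Section 3.2. Its main requirement is that the guaranteed observed degree $D$ is super-polylogarithmic in $n$.

3. **The value of more views.** If a tie is equally visible in all views and the floor is low, $T$ views reduce the distortion by a factor $T^2$. This gain lasts until $T=\log_4D$, and an entrywise rule needs negative weights to obtain it. If visibility may differ arbitrarily between views, the gain is only $T$.

Section 2 fixes the setting and Section 3 describes the view models. Section 4 gives the general reduction, and Section 5 the exact limits. Related work, discussions and the conclusion follow in Sections 6 to 8.

## 2 Notations and Problem Settings

For a pair $e=\{i,j\}$ of alters, let $v_e$ be the difference of the $i$th and $j$th unit vectors, and let $L_e=v_ev_e^\top$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, $M^+$ for the pseudo-inverse and $\preceq$ for the Loewner order. Limits are taken as $n\to\infty$. Parameters may depend on $n$ unless they are called fixed, and "w.h.p." means with probability $1-o(1)$.

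**The hidden graph.** The complete ego-net is a simple graph $G$ on $n$ alters, with Laplacian $L=\sum_{e\in G}L_e$. Its edges are called *ties*. We call $G$ *$d$-cohesive* if every tie has effective resistance $v_e^\top L^+v_e\le 1/d$. This holds, for example, if the two ends of every tie have at least $2d$ common friends. No eigengap is assumed.

**The observations.** Each pair $e$ has a *record* $z_e$ in a countable set $\mathcal Z$, which lists what all the views show about $e$. The blank record is $0$, and non-ties always have blank records.

A *view model* is a known family $\mathcal P$ of probability laws on $\mathcal Z$. An adversary who knows $G$ assigns a law $P_e\in\mathcal P$ to each tie. The records $z_e\sim P_e$ are then drawn independently. The learner sees only the records.

**Task 1: removing the bias.** A matrix $\hat L$ computed from the records has *distortion* $\kappa$ if
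$$L\preceq\hat L\preceq\kappa L .$$

**Task 2: learning the circles.** In the *block model*, each alter independently joins circle $S_c$ with probability $w_c$, for $c=1,\dots,k$. Here $k\ge2$ and the $w_c>0$ are fixed. Pairs are independently tied, with probability $a$ inside a circle and $b$ between circles, where $0<b\le a\le1/2$ are known. The adversary also knows the circles. For this task we put $d=na$.

## 3 Multiple Views of an Incomplete Ego-Net

### 3.1 A Motivating Example

Suppose each of two views shows a tie independently, with an unknown probability $x\in[1/9,1]$ that depends on the tie. If we add the views, the expected weights of two ties can differ by a factor of $9$. If we take their union, the factor is $81/17\approx4.8$.

Now give weight $5$ to a tie seen once and weight $1$ to a tie seen twice. The expected weight is $10x-9x^2$, which lies in $[1,25/9]$. So the factor drops to about $2.8$. A tie seen once gets more weight because it indicates that similar ties were missed.

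No other weights do better. Compare a group of 50 ties, 45 with $x=1/9$ and 5 with $x=1$, against a group of 18 ties with $x=5/9$. In expectation, both groups produce $80/9$ ties seen once and $50/9$ ties seen twice. Their sizes differ by the factor $25/9$.

### 3.2 View Models and Growth Assumption

In the first three models a record is a vector $z\in\{0,1\}^T$ with independent coordinates, and $|z|$ is its number of ones.

**Free views.** View $t$ shows the tie with probability $x_t\in[p,1]$. The numbers $x_1,\dots,x_T$ are unrelated.

**Consistent views.** Every view shows the tie with the same probability $x\in[p,1]$.

**Sparse views.** The views are consistent, but $x\in[ps,s]$ with $s=d^{-\alpha}$. Here $T$, $p$ and $\alpha\in(0,1)$ are fixed, and $1/\alpha$ is not an integer.

**Count views.** The record is the total number of interactions, which is Poisson with some mean $x\ge\lambda$. This covers sums of independent Poisson views with unrelated rates.

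In each model, $\lambda$ denotes the smallest expected number of sightings of a tie. Thus $\lambda=pT$ for free and consistent views, and $\lambda=psT$ for sparse views. We put $D=\lambda d$.

**Growth Assumption.** We have $\lambda=O(1)$, $D\to\infty$ and $\ln\ln n=o(\ln D)$. In the three binary models, also $0<p\le1/2$ and $\ln T=o(\ln D)$.

This assumption is used only in Section 5.

## 4 Clustering on an Incomplete Multi-View Graph

### 4.1 Entrywise Fusion: A Revisit

Sums and unions of views assign to each pair a weight $g(z_e)$ that depends only on its record. We call $g:\mathcal Z\to\mathbb R$ a *$(\kappa,B)$-rule* if $g(0)=0$, $|g|\le B$, and
$$1\le \mathbb E_Pg\le\kappa,\qquad \mathbb E_Pg^2\le B\,\mathbb E_Pg\qquad\text{for all }P\in\mathcal P .$$
The number $\kappa$ limits the bias and $B$ limits the noise. Negative weights are allowed.

For $\kappa\ge1$, define
$$H(\kappa)=\inf_{P,Q}\ \sum_{z\ne0}\frac{\big(P(z)-Q(z)/\kappa\big)^2}{P(z)+Q(z)/\kappa},\tag{1}$$
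where $P$ and $Q$ range over countable mixtures of laws in $\mathcal P$, and $0/0=0$. This measures how closely a set of ties can be imitated by a set that is $\kappa$ times smaller. Clearly $H(1)=0$ and $H\le2$. We put $H(\kappa)=0$ for $\kappa<1$.

**Lemma 1.** *The function $H$ is non-decreasing. For $0<\delta\le1$ the following hold.*

*(i) If $H(\kappa)>0$, there is a $(\kappa,4/H(\kappa))$-rule.*

*(ii) If there is a $(\kappa,B)$-rule, then $H((1+\delta)\kappa)\ge\delta^2/(6B)$.*

*(iii) Suppose $g(0)=0$, $1\le\mathbb E_Pg\le\kappa$ for all $P\in\mathcal P$, and $|g|\le M\kappa$ with $M\ge1$. Then $g+\delta\kappa\mathbf 1\{z\ne0\}$ is a $((1+\delta)\kappa,\,4M^2\kappa/\delta)$-rule.*

*Proof.* Let $1\le\kappa'\le\kappa$, and write $1/\kappa'=t+(1-t)/\kappa$ with $t\in[0,1]$. Then $Q'=\kappa'(tP+(1-t)Q/\kappa)$ is a mixture. Each term of (1) is convex in its second argument, so $(P,Q')$ at $\kappa'$ gives a sum no larger than $(P,Q)$ at $\kappa$. This proves monotonicity.

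(i) For $u,v\ge0$ we have $(u-v)^2/(u+v)=\max_{|h|\le1}\{2h(u-v)-h^2(u+v)\}$. Hence
$$H(\kappa)=\inf_{P,Q}\max_h\ \big\{\mathbb E_P[2h-h^2]-\kappa^{-1}\mathbb E_Q[2h+h^2]\big\},$$
where $h:\mathcal Z\to[-1,1]$ and $h(0)=0$. These functions form a compact convex set in the product topology. The objective is continuous and concave in $h$, and affine in $(P,Q)$. Under these conditions the minimax theorem [22] lets us exchange the infimum and the maximum.

So there is one $h$ for which
$$u=\inf_P\mathbb E_P[2h-h^2],\qquad v=\sup_Q\mathbb E_Q[2h+h^2]$$
satisfy $u-v/\kappa\ge H(\kappa)$. Since $v\ge u$, it follows that $u\ge H(\kappa)>0$ and $v\le\kappa u$. Put $g=2h/u$. Then $1\le\mathbb E_Pg\le\kappa$ and $|g|\le2/u$. Also $\mathbb E_Ph^2\le\mathbb E_P[2h]$, which gives $\mathbb E_Pg^2\le(4/u)\mathbb E_Pg$.

(ii) For mixtures $P,Q$, put $u=\mathbb E_Pg\ge1$ and $v=\mathbb E_Qg/((1+\delta)\kappa)\le1/(1+\delta)$. By Cauchy–Schwarz, the sum in (1) at $(1+\delta)\kappa$ is at least
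$$\frac{(u-v)^2}{B(u+v)}\ge\frac{\delta^2}{B(1+\delta)(2+\delta)}\ge\frac{\delta^2}{6B}.$$

(iii) The new function is bounded by $2M\kappa$, so its second moment is at most $4M^2\kappa^2P(z\ne0)$. Its mean lies in $[1,(1+\delta)\kappa]$ and is at least $\delta\kappa P(z\ne0)$. ∎

### 4.2 Two Limits and their Implications

> **Algorithm 1: Fusion and Circle Detection**
>
> **Input:** the records, a rule $g$, and $\delta\in(0,1)$.
>
> 1. Set $\hat K_{ij}=g(z_{\{i,j\}})$ for $i\ne j$, and $\hat K_{ii}=0$.
> 2. For Task 1, output $\hat L=(1-\delta/3)^{-1}\sum_e\hat K_eL_e$.
> 3. For Task 2, put $\tau=(1-\delta/2)a$. Maximize $\sum_{i,j}(\hat K_{ij}-\tau)Y_{ij}$ subject to $Y\succeq0$, $Y_{ii}=1$ and $Y_{ij}\ge0$. Group $i$ with $j$ when $Y_{ij}>1/2$.

**Theorem 1 (distortion).** *Let $\mathcal P$ be any view model, let $\kappa\ge1$, and fix $\delta\in(0,1)$.*

*(a) Suppose $dH(\kappa)/\ln n\to\infty$. With a suitable rule, Algorithm 1 has distortion $(1+\delta)\kappa$ w.h.p., uniformly over $d$-cohesive graphs and assignments of laws.*

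*(b) Suppose $dH(\kappa)\to0$, $\kappa=o(d)$ and $n\ge200d/\delta$. For every estimator there are a $d$-cohesive graph and an assignment of laws on which it has distortion $(1-\delta)\kappa$ with probability $o(1)$.*

**Theorem 2 (circles).** *Let $\mathcal P$ be any view model, consider the block model with $d=na$, and fix $\delta\in(0,1)$.*

*(a) Suppose $dH((1-\delta)a/b)/\ln n\to\infty$. With a suitable rule, Algorithm 1 recovers all circles exactly w.h.p., against every adversary.*

*(b) Suppose $dH(a/b)\to0$. There is a randomized adversary against which every set $U$ of alters computed from the records satisfies, w.h.p.,*
$$|U\cap S_c|=w_c|U|+o(n)\qquad\text{for all }c .$$

The theorems have several implications. First, the lower bounds apply to all methods, including iterative ones that pass clusterings between views. Up to the factor $\ln n$ and the slack $\delta$, none has a better worst-case guarantee than entrywise fusion.

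Second, distortion controls the deviation studied in [1]. If $\hat L$ has distortion $\kappa$, every cut and every degree is overestimated by a factor in $[1,\kappa]$. Every normalized cut is then correct within a factor $\kappa$. So an optimal partition for $\hat L$ is within a factor $\kappa^2$ of optimal for the complete graph, for any number of circles and without an eigengap.

Third, the failure in Theorem 2(b) is total. Every detected group has the same composition as the whole ego-net, up to $o(n)$ alters.

### 4.3 Proofs of Theorems 1 and 2

**Proof Sketch.** The upper bounds follow from concentration of the fused Laplacian around its mean. For the lower bounds, the adversary uses a pair of mixtures from (1), so that one alter's circle has almost no effect on the records.

We use the matrix Bernstein inequality [14]. Let $X_e$ be independent centered symmetric $n\times n$ matrices with $\|X_e\|\le R$ and $\|\sum\mathbb EX_e^2\|\le V$. Then
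$$\Pr\Big\{\Big\|\sum X_e\Big\|\ge t\Big\}\le2n\exp\Big(-\frac{t^2}{2V+2Rt/3}\Big).\tag{2}$$

**Lemma 2.** *Let $W_e$ be independent weights on a set of pairs, with means $f_e>0$, $|W_e|\le B$ and $\mathbb EW_e^2\le Bf_e$. Put $\bar L=\sum f_eL_e$, and suppose $v_e^\top\bar L^+v_e\le r$ for these pairs. For $0<\eta<1$,*
$$(1-\eta)\bar L\preceq\sum W_eL_e\preceq(1+\eta)\bar L$$
*except with probability at most $2n\exp(-\eta^2/(4Br))$.*

*Proof.* The matrices $N_e=(\bar L^+)^{1/2}L_e(\bar L^+)^{1/2}$ satisfy $\|N_e\|\le r$, $N_e^2\preceq rN_e$ and $\sum f_eN_e\preceq I$. Apply (2) to $(W_e-f_e)N_e$ with $R=2Br$ and $V=Br$. ∎

**Step 1: Theorem 1(a).** Take the rule of Lemma 1(i), so that $B=4/H(\kappa)$. The mean Laplacian satisfies $L\preceq\bar L\preceq\kappa L$. Hence ties have resistance at most $1/d$ in $\bar L$.

Apply Lemma 2 with $\eta=\delta/3$, and note that $(1+\eta)/(1-\eta)\le1+\delta$. The distortion is $(1+\delta)\kappa$ except with probability $2n\exp(-\delta^2dH(\kappa)/144)=o(1)$.

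**Step 2: Theorem 2(a).** Take the rule of Lemma 1(i) at $(1-\delta)a/b$. Then $B=o(d/\ln n)$, and also $d/\ln n\to\infty$. Put $\kappa_1=\sup_P\mathbb E_Pg$, so that $\kappa_1\le B$ and $\kappa_1b\le(1-\delta)a$.

Condition on the circles, which w.h.p. all have size $\Theta(n)$. Let $Y^*$ be the zero-one matrix of same-circle pairs. Below, "in" and "out" denote sums over ordered pairs within and between circles.

*Pairs within circles.* Apply Lemma 2 twice on each circle, both times with $r=O(1/d)$. The first application is to the random ties, and the second is to the records given the ties. W.h.p. the Laplacian of $\hat K$ on each circle dominates $(1-o(1))a$ times that of the complete graph. Taking inner products with a feasible $Y$ gives
$$\sum_{\rm in}\hat K_{ij}(1-Y_{ij})\ge(1-o(1))\,a\sum_{\rm in}(1-Y_{ij}).\tag{3}$$

*Pairs between circles.* Let $A$ be the adjacency matrix of $G$. Let $f_{ij}\le\kappa_1A_{ij}$ be the mean of $\hat K_{ij}$ given $G$ and the laws. Define a matrix $\Xi$ that vanishes within circles and has, between circles,
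$$\Xi_{ij}=\kappa_1(A_{ij}-b)+(\hat K_{ij}-f_{ij}).$$
On these pairs $\hat K_{ij}\le\kappa_1b+\Xi_{ij}$.

The first summand has independent centered entries above the diagonal. They are bounded by $B$, and their variances sum to at most $Bd$ in each row. By (2) and its scalar case, w.h.p. its operator norm and all its row sums over single circles are
$$O\big(\sqrt{Bd\ln n}+B\ln n\big)=o(d).$$
In particular, the between-circle entries of $\kappa_1A$ sum to at most $2d$ in each row.

Given such a $G$ and the laws, the second summand also has independent centered entries. They are bounded by $2B$, and their variances sum to at most $2Bd$ in each row. So the same bounds hold for the second summand, and hence for $\Xi$.

Let $\Pi$ project onto the vectors that are constant on circles, and let $\Pi^\perp=I-\Pi$. Write
$$\Xi=\Pi^\perp\Xi\Pi^\perp+(\Pi\Xi+\Xi\Pi-\Pi\Xi\Pi).$$
By the row-sum bounds, the bracket has entries $o(d/n)=o(a)$. Also $\Pi^\perp Y^*=0$ and $\langle\Xi,Y^*\rangle=0$. For feasible $Y$,
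$$\operatorname{tr}(\Pi^\perp Y)=\sum_c\frac1{|S_c|}\sum_{i,j\in S_c}(1-Y_{ij})=O(1/n)\,\|Y-Y^*\|_1 .$$
Therefore
$$|\langle\Xi,Y\rangle|\le\|\Xi\|\operatorname{tr}(\Pi^\perp Y)+o(a)\|Y-Y^*\|_1=o(a)\|Y-Y^*\|_1.\tag{4}$$

By (3) and (4), the objective at $Y^*$ exceeds the objective at any feasible $Y$ by
$$\sum_{\rm in}(\hat K_{ij}-\tau)(1-Y_{ij})+\sum_{\rm out}(\tau-\hat K_{ij})Y_{ij}\ \ge\ (\delta/2-o(1))\,a\,\|Y-Y^*\|_1 .$$
So $Y^*$ is the unique maximizer.

**Step 3: Theorem 2(b).** Put $\kappa=a/b$. Choose $P,Q$ whose sum $H'$ in (1) satisfies $dH'\to0$. The adversary draws the law of each tie independently, from the mixture defining $P$ within circles and from the mixture defining $Q$ between circles.

Given the circles, the records are independent. A non-blank record $z$ has probability $aP(z)$ within a circle and $aQ(z)/\kappa$ between circles. The two blank probabilities are at least $1/2$, and by Cauchy–Schwarz they differ by at most $a\sqrt{2H'}$. Since $(\sqrt u-\sqrt v)^2\le(u-v)^2/(u+v)$, the squared Hellinger distance between the two laws is at most
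$$aH'+2a^2H'\le2aH' .$$

Moving one alter to another circle affects fewer than $n$ records. Squared Hellinger distance is subadditive over independent records. So the move changes the law of the data by at most $\sqrt{2dH'}=o(1)$ in total variation.

Put $Z_i=\mathbf 1\{i\in U\}(\mathbf 1\{i\in S_c\}-w_c)$. For $i\ne j$, condition on the circles of all alters other than $i$. The conditional mean of $\mathbf 1\{i\in U\}Z_j$ changes by only $o(1)$ with the circle of $i$. Hence $\mathbb EZ_iZ_j=o(1)$ uniformly. It follows that $\mathbb E(\sum_iZ_i)^2=o(n^2)$, which proves the claim.

**Step 4: Theorem 1(b).** Put $w=\delta/16$ and $n_0=\lceil12d/w\rceil\le n$. On $n_0$ alters, take the block model with two circles of proportions $w$ and $1-w$, with $a=1/2$ and $b=1/(2\kappa)$. Leave the other alters isolated, and use the adversary of Step 3. The small circle $S$ w.h.p. has size in $[wn_0/2,\,2wn_0]$.

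Let $\bar L$ be the mean of $L$ given $S$. On vectors that sum to zero on each circle, its eigenvalues are at least $|S|/2$. Its remaining non-zero eigenvalue is $n_0b$, and each $v_e$ has squared projection at most $2/|S|$ on that eigenvector. So every pair has resistance at most
$$\frac4{|S|}+\frac{4\kappa}{|S|\,n_0}\le\frac5{|S|}$$
in $\bar L$. By Lemma 2, w.h.p. $L$ lies between $(1-o(1))\bar L$ and $(1+o(1))\bar L$. In particular $G$ is $d$-cohesive, since $6/|S|\le1/d$.

Given an estimate $\hat L$, let $U$ minimize
$$\frac{\mathbf 1_U^\top\hat L\mathbf 1_U}{|U|(n_0-|U|)}$$
among subsets of the $n_0$ alters with size in $[wn_0/2,\,2wn_0]$. Suppose $\hat L$ has distortion $(1-\delta)\kappa$. Comparing $U$ with $S$ gives
$$\frac{\mathbf 1_U^\top\bar L\mathbf 1_U}{|U|(n_0-|U|)}\le(1+o(1))(1-\delta)\kappa b=\frac{1-\delta+o(1)}2 .$$
So at least a fraction $\delta-o(1)$ of the pairs cut by $U$ join different circles.

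On the other hand, Step 3 shows that w.h.p. this fraction is at most
$$\frac{|U\cap S|}{|U|}+\frac{|S|}{n_0-|U|}\le w+o(1)+\frac{2w}{1-2w}\le\frac\delta4 .$$
Hence the estimator succeeds with probability $o(1)$ on the random instance. By averaging, the same holds for some fixed $d$-cohesive graph and assignment of laws. ∎

## 5 Exact Limits for the Four View Models

### 5.1 The Limits and their Implications

For $0\le r\le1$, define
$$\psi(r)=\tfrac{1+r}2\ln(1+r)+\tfrac{1-r}2\ln(1-r)=\sup_{v\ge0}\,(rv-\ln\cosh v).\tag{5}$$
Let $m(\ell)$ be the largest real $m\in[0,T]$ with $2T\psi(m/T)\le\ell$.

**Theorem 3.** *Under the Growth Assumption, define $\kappa^*$ as follows.*

| View model | $\kappa^*$ |
|---|---|
| Free | $\coth(T\operatorname{artanh}p)$ |
| Consistent | $\coth^2\big(m(\ln D)\operatorname{artanh}\sqrt p\big)$ |
| Sparse | $\coth^2\big(\min\{T,\lfloor1/\alpha\rfloor\}\operatorname{artanh}\sqrt p\big)$ |
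| Count | $\coth^2\sqrt{\lambda\ln D}$ |

*For every fixed $\delta\in(0,1)$,*
$$\frac{d\,H((1+\delta)\kappa^*)}{\ln n}\to\infty\qquad\text{and}\qquad d\,H((1-\delta)\kappa^*)\to0.\tag{6}$$
*Consequently:*

*(a) On $d$-cohesive graphs, distortion $(1+\delta)\kappa^*$ is achievable w.h.p. If $d=o(n)$, distortion $(1-\delta)\kappa^*$ is not.*

*(b) In the block model, the circles can be recovered exactly in polynomial time w.h.p. if $a/b\ge(1+\delta)\kappa^*$. If $a/b\le(1-\delta)\kappa^*$, the conclusion of Theorem 2(b) holds.*

First, consistent views give a quadratic gain. For $T\le\log_4D$ we have $m(\ln D)=T$, so $\kappa^*\sim1/(pT^2)$ when $pT^2\to0$. For free views, $\kappa^*\sim1/(pT)$ when $pT\to0$. As an illustration, take six consistent views with $p=0.1$. The limiting distortion is $10$ for the sum of the views, $2.13$ for their union, and $1.08$ for the optimal rule.

Second, an entrywise rule needs negative weights to obtain this gain. Let $P_x$ be the law of a record at visibility $x$. If $pT\le1$, then $P_p(z)\le e\,pT\,P_{1/T}(z)$ for every $z\ne0$. So every non-negative $(\kappa,B)$-rule has $\kappa\ge1/(e\,pT)$.

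Third, the quadratic gain ends at $T=\log_4D$. Beyond that point, noise prevents full use of the views. When $T/\ln D\to\infty$, we have $m(\ln D)^2\sim T\ln D$.

Fourth, the bias can vanish even when almost all ties are missing. For count views, $\kappa^*\to1$ exactly when $\lambda\ln D\to\infty$. This permits $\lambda\to0$. In that case the graph of observed ties has expected weights that can differ by a factor of about $1/\lambda$.

Finally, for sparse views the limit is a staircase in the sparsity exponent $\alpha$. Views beyond the first $\lfloor1/\alpha\rfloor$ do not change it.

### 5.2 Proof of Theorem 3

**Notations.** Call $\kappa$ *reachable* if there is a $(\kappa,B)$-rule with $B=o(d/\ln n)$. Call it *hidden* if $dH(\kappa)\to0$. By Lemma 1, (6) follows if, for every small fixed $\delta$, some value at most $(1+O(\delta))\kappa^*$ is reachable and some value at least $(1-O(\delta))\kappa^*$ is hidden.

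Parts (a) and (b) then follow from Theorems 1 and 2, applied with a smaller $\delta$. The condition $\kappa^*=o(d)$ holds because $\kappa^*\le1/p\le T/\lambda$ in the binary models and $\kappa^*\le1+1/\lambda$ for counts. The upper bounds in Section 4.3 work with any rule for which $B=o(d/\ln n)$, so the explicit rules below can be used in Algorithm 1.

Put
$$\beta=\operatorname{artanh}\sqrt p,\qquad \kappa_m=\coth^2(m\beta),\qquad b_j(x)=\binom Tjx^j(1-x)^{T-j}.$$
We parametrize visibility by
$$x=y+p(1-y),\qquad y=(1-\cos\theta)/2 .$$
For complex $\theta=u+\mathrm iv$, the point $\cos\theta$ lies on an ellipse with foci $\pm1$, which gives
$$|y|+|1-y|=\cosh v.\tag{7}$$
Since $t\coth t$ increases for $t>0$, changing the argument of $\coth$ by a factor $1+O(\delta)$ changes its value by a factor $1+O(\delta)$.

**Proof Sketch.** The rules come from Chebyshev polynomials. The adversary places visibilities on two interlaced grids, with weights $1/x$. The noise of the rule and the discrepancy between the grids turn out to have the same exponent, which gives the exact constants.

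**Step 1: free views.** Put $\epsilon=(1-p)/(1+p)$, so that $\kappa^*=(1+\epsilon^T)/(1-\epsilon^T)$. Let
$$g(z)=\frac{1-(-\epsilon)^{|z|}}{1-\epsilon^T}.$$
For $x_t\in[p,1]$ we have $\mathbb E(-\epsilon)^{z_t}=1-(1+\epsilon)x_t\in[-\epsilon,\epsilon]$. So $1\le\mathbb Eg\le\kappa^*$ and $|g|\le2\kappa^*$. By Lemma 1(iii), $(1+\delta)\kappa^*$ is reachable, with $B=O(\kappa^*)=O(dT/D)$.

Conversely, give weight $1$ to visibility $p$ and weight $-p$ to visibility $1$, and take the $T$-fold product of this signed measure. The resulting signed mixture gives total weight zero to every non-blank record. Its positive and negative parts have masses $((1+p)^T\pm(1-p)^T)/2$, whose ratio is $\kappa^*$. Normalizing the two parts shows that $H(\kappa^*)=0$.

**Step 2: a rule for consistent views.** Let $1\le m\le T$ be an integer. Let $\phi(x)=\mathsf T_m(1-2y)$, where $\mathsf T_m$ is the Chebyshev polynomial. Then $|\phi|\le1$ on $[p,1]$, and $\phi(0)=C:=\cosh(2m\beta)$. Hence
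$$f_m(x)=\frac{C-\phi(x)}{C-1}\tag{8}$$
vanishes at $0$ and maps $[p,1]$ into $[1,\kappa_m]$.

Expand $\phi=\sum_j\phi_jb_j$, and put $g(z)=(C-\phi_{|z|})/(C-1)$. Then $g(0)=0$ and $\mathbb Eg=f_m(x)$.

It remains to bound $\phi_j$. For complex $x$, we have $y=x-\frac p{1-p}(1-x)$ and $1-y=\frac{1-x}{1-p}$. As $p\le1/2$, this gives
$$|y|+|1-y|\le e^{3p}(|x|+|1-x|).$$
By (5) and (7),
$$|\phi(x)|\le e^{m|v|}\le e^{T\psi(m/T)}\cosh^Tv\le M_0\,(|x|+|1-x|)^T,\qquad M_0=e^{3\lambda+T\psi(m/T)} .$$
Substituting $x=\zeta/(1+\zeta)$ yields
$$\Big|\sum_j\phi_j\binom Tj\zeta^j\Big|\le M_0(1+|\zeta|)^T.$$
Cauchy's estimate now gives $|\phi_j|\,b_j(x)\le M_0$ for all $x\in(0,1)$. Integrating over $x$ gives $|\phi_j|\le(T+1)M_0$.

Thus $|g|\le(T+1)M_0\kappa_m$. Also $\kappa_m\le\kappa_1=T/\lambda$. By Lemma 1(iii), there is a $((1+\delta)\kappa_m,B)$-rule with
$$\frac Bd=O\Big(\frac{T^3e^{2T\psi(m/T)}}{D}\Big).\tag{9}$$

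**Step 3: an adversary for consistent views.** We first record a bound on $H$. Let $\mu^+$ and $\mu^-$ be finite measures on visibilities, with total masses $|\mu^+|\ge|\mu^-|$. Suppose that, for every $j\ge1$, each measure gives the event "exactly $j$ sightings" a mass between $(1-\gamma)c_j$ and $(1+\gamma)c_j$, where $\gamma\le1/2$. Records with equally many sightings are equally likely. So normalizing $\mu^\pm$ in (1) gives
$$H\big(|\mu^+|/|\mu^-|\big)\le\frac{4\gamma^2}{|\mu^+|}\sum_{j\ge1}c_j .\tag{10}$$

For $l=0,\dots,2m-1$, place mass $1/x$ at the point $x=x(\pi l/m)$. Let $\mu^+$ collect the even $l$ and $\mu^-$ the odd $l$. For a function $F(\theta)$ with absolutely summable Fourier coefficients $\hat F(r)$,
$$\sum_{l\text{ even/odd}}F(\pi l/m)=m\sum_{r\in\mathbb Z}(\pm1)^r\hat F(rm).\tag{11}$$
The function $1/x(\theta)$ is a multiple of a Poisson kernel, with coefficients $p^{-1/2}e^{-2\beta|r|}$. So (11) gives
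$$|\mu^+|=\frac m{\sqrt p}\coth(m\beta),\qquad|\mu^-|=\frac m{\sqrt p}\tanh(m\beta).$$
The ratio is $\kappa_m$. Also $|\mu^+|\ge1/p$, from the point $l=0$.

The mass of "exactly $j$ sightings" is (11) applied to $F_j=b_j(x)/x$. This is a trigonometric polynomial of degree at most $T-1$. If $m=T$, only the term $r=0$ survives, and hence
$$H(\kappa_T)=0.\tag{12}$$

Now let $m<T$. Since $x=y+p(1-y)$ and $1-x=(1-p)(1-y)$, the function $F_j$ is a non-negative combination of the functions
$$G_q=\binom{T-1}qy^q(1-y)^{T-1-q}.$$
By (7), $|G_q(u+\mathrm iv)|\le\cosh^Tv$. Shifting the contour and using (5) gives $|\hat G_q(r)|\le e^{-T\psi(|r|/T)}$ for $|r|<T$. Moreover,
$$\hat G_q(0)=\frac1\pi\int_0^1\frac{G_q\,dy}{\sqrt{y(1-y)}}\ge\frac2{\pi T}.$$
Therefore $|\hat F_j(r)|\le2Te^{-T\psi(|r|/T)}\hat F_j(0)$.

At most $2T$ terms with $r\ne0$ contribute to (11). So we may take $c_j=m\hat F_j(0)$ and $\gamma=4T^2e^{-T\psi(m/T)}$. Since $\sum_{j\ge1}F_j=(1-(1-x)^T)/x\le T$, we have $\sum c_j\le T^2$. Whenever $\gamma\le1/2$, (10) gives
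$$dH(\kappa_m)\le64\,T^5\,D\,e^{-2T\psi(m/T)}.\tag{13}$$

**Step 4: matching the two bounds.** The function $\psi$ is convex and increasing, with $\psi(0)=0$. So $m(\ell)$ is concave and non-decreasing, with $m(0)=0$. Since $\psi(r)\le r\ln2$, either $m(\ell)=T$ or $m(\ell)\ge\ell/(2\ln2)$. Rounding therefore has a negligible relative effect, and both
$$m_-=\lfloor m((1-\delta)\ln D)\rfloor,\qquad m_+=\lceil m((1+\delta)\ln D)\rceil$$
equal $(1+O(\delta))\,m(\ln D)$ for large $n$.

At $m_-$, (9) gives $B/d=O(T^3D^{-\delta})=o(1/\ln n)$. So $(1+\delta)\kappa_{m_-}$ is reachable.

At $m_+$, either (12) applies, or $\gamma\to0$ and (13) gives $dH(\kappa_{m_+})=O(T^5D^{-\delta})\to0$. So $\kappa_{m_+}$ is hidden. This settles consistent views.

**Step 5: sparse views.** Let $m=\min\{T,\lfloor1/\alpha\rfloor\}$, and write (8) as $f_m(x)=\sum_{q=1}^ma_qx^q$. The function
$$g(z)=\sum_{q=1}^ma_q\,s^{-q}\binom{|z|}q\Big/\binom Tq$$
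has mean $f_m(x/s)\in[1,\kappa_m]$. We have $|g(z)|=O(s^{-\min\{|z|,m\}})$, and $z$ has probability at most $s^{|z|}$. So $g$ is a $(\kappa_m,O(s^{-m}))$-rule. Since $\alpha m<1$, the value $\kappa_m$ is reachable.

By (11), the measures $\mu^\pm$ of Step 3 have equal moments of orders $1,\dots,m$. Multiply their support points by $s$. The masses they give to a non-blank record then differ by $O(s^{m+1})$, and they are equal if $m=T$. Each term of (1) is at most the absolute difference of its two arguments. If $m<T$, then $\alpha(m+1)>1$. In both cases $\kappa_m$ is hidden.

**Step 6: a rule for count views.** Throw the interactions of a pair independently and uniformly into $T=\lceil\ln^2D\rceil$ bins, and note which bins are occupied. This produces consistent views with floor $p=1-e^{-\lambda/T}$, so $pT\sim\lambda$.

Since $\psi(r)\sim r^2/2$ near zero,
$$m(\ln(pTd))\,\operatorname{artanh}\sqrt p\ \sim\ \sqrt{T\ln D}\,\sqrt{\lambda/T}=\sqrt{\lambda\ln D}.$$
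So Step 4 supplies a rule for the binned records with bias $(1+O(\delta))\kappa^*$ and $B=o(d/\ln n)$. By Jensen's inequality, its conditional mean given the count is a rule with the same parameters.

**Step 7: an adversary for count views.** Put $\sigma=2\sqrt{(1+\delta)\ln D}$ and $x(u)=\lambda+u^2$. For each $l\in\mathbb Z$, place mass $1/x$ at $x=x(\pi l/\sigma)$. Again let $\mu^+$ and $\mu^-$ collect the even and odd $l$. With $\hat F(\xi)=\int F(u)e^{-\mathrm i\xi u}\,du$, Poisson summation gives
$$\sum_{l\text{ even/odd}}F(\pi l/\sigma)=\frac\sigma{2\pi}\sum_{r\in\mathbb Z}(\pm1)^r\hat F(r\sigma).\tag{14}$$
The transform of $1/x(u)$ is $\pi\lambda^{-1/2}e^{-\sqrt\lambda|\xi|}$. Hence
$$|\mu^+|/|\mu^-|=\coth^2(\sigma\sqrt\lambda/2)\ge\kappa^*/(1+\delta),\qquad|\mu^+|\ge1/\lambda .$$

The mass of "exactly $j$ sightings" is (14) applied to $F_j=e^{-x}x^{j-1}/j!$. This is a non-negative combination of the functions $E_q(u)=u^{2q}e^{-u^2}$, and $\hat E_q(0)=\Gamma(q+\frac12)$. Shift the contour by $v=|\xi|/4$ and substitute $t=u^2+v^2$. This gives
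$$|\hat E_q(\xi)|\le e^{-|\xi|v+2v^2}\int_{v^2}^\infty\frac{t^qe^{-t}}{\sqrt{t-v^2}}\,dt .$$

The part of the integral above $2v^2$ is at most $\sqrt2\,\Gamma(q+\frac12)$. The part below is at most $2v\max_tt^qe^{-t}=2v(q/e)^q$.

We also have $(q/e)^q\le\Gamma(q+\frac12)$. This is clear for $q=0$. For $q\ge1$ it follows from Stirling's lower bound and the log-convexity inequality $q!\le\sqrt{q+1/2}\;\Gamma(q+\frac12)$. Altogether,
$$|\hat F_j(\xi)|\le(2+|\xi|)\,e^{-\xi^2/8}\,\hat F_j(0)\qquad\text{for all }j\ge1 .$$

So (10) applies with $c_j=\frac\sigma{2\pi}\hat F_j(0)$ and $\gamma=O(\sigma e^{-\sigma^2/8})$. Since $\sum_{j\ge1}F_j=(1-e^{-x})/x\le\min\{1,u^{-2}\}$, we have $\sum c_j\le\sigma$. Therefore
$$dH\big(\kappa^*/(1+\delta)\big)=O\big(\sigma^3De^{-\sigma^2/4}\big)=O(\sigma^3D^{-\delta})\to0 .$$
This completes the proof. ∎

## 6 Related Work

### 6.1 Clustering on Incomplete and Multi-View Graphs

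The closest work is Lan et al. [1], from which we take the problem of ambiguous zeros in multi-view ego-nets. Their analysis is deterministic and bounds the effect of ignoring incompleteness. Ours assumes independent records and determines how much of that effect can be undone.

Convex methods for partially observed graphs are analyzed under homogeneous random sampling in [4, 5]. Missing nodes or patches are treated in [6, 7], where the missing part is known. Multi-view block models are studied in [8, 9], and reconstruction from repeated noisy measurements in [23, 24]. Those models use observation laws shared by many pairs. Here every tie has its own adversarial law, and this creates the threshold.

In semirandom models [10, 11], the adversary may only make changes that favor the planted partition. Robust recovery [25] allows harmful changes to a small fraction of the edges. Our adversary may hide most ties within circles while revealing all ties between them. The program in Algorithm 1 is of a standard type, and the projection argument for (4) follows the approach of [12]. Lemma 2 is the effective-resistance argument of [13], with signed weights.

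### 6.2 Estimating the Unseen

Inferring unseen items from repeated sightings goes back to Good and Toulmin [15]. Unequal capture probabilities are known to make population size non-identifiable [19]. For scalar quantities such as support size, a logarithmic gain over naive estimation was established in [16, 17, 18].

Wu and Yang [17] use Chebyshev polynomials for the estimator and moment-matched priors for the lower bound. We borrow that plan. Their bounds determine the exponent of the error up to a constant factor. A sharp threshold needs the constant itself, which for our problem comes from the matching estimates (9) and (13) and from Step 7.

The ratio $\coth^2$ produced by Chebyshev polynomials also appears in approximate inclusion–exclusion [20]. Lemma 1(i) adapts the duality between affine estimators and two-point lower bounds developed in [21, 26]. To our knowledge, the limits in Theorem 3 for Laplacian estimation and circle recovery are new.

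## 7 Discussions

### 7.1 Sparsity vs. Incompleteness

Lan et al. [1] suggested that sparse views are harmful because they are incomplete. The sparse model makes this distinction quantitative. The bias comes from the ratio $p$ between the lowest and highest visibility, and $\kappa^*$ tends to $1$ as this ratio does. Sparsity enters by limiting how many repeated sightings of a tie are frequent enough to use. Once $\alpha>1/2$, double sightings are too rare, and $\kappa^*=1/p$ for any fixed number of views.

### 7.2 Scope of the Results

The results require independent records, no false ties and a known view model. The formulas are asymptotic. For count views, and for many consistent views, convergence is on the scale of $\ln D$, so the limits may be optimistic for small ego-nets. We have not tested the rules on data. The regime in which $D$ is only a power of $\ln n$ is not resolved sharply, and overlapping circles are not covered by Theorem 2.

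## 8 Conclusion

For independently recorded ties with unknown visibilities, one scalar function governs both the removable bias of a multi-view graph and the recovery of its circles. Under the Growth Assumption we computed the resulting limit for four view models. In each, an explicit entrywise rule attains it asymptotically, and no other method does better in the worst case.

## References

[1] C. Lan, Y. Yang, X. Li, B. Luo and J. Huan. Learning social circles in ego networks based on multi-view social graphs. arXiv:1607.04747, 2016.

[2] J. McAuley and J. Leskovec. Learning to discover social circles in ego networks. In *NIPS*, 2012.

[3] A. Kumar and H. Daumé III. A co-training approach for multi-view spectral clustering. In *ICML*, 2011.

[4] Y. Chen, A. Jalali, S. Sanghavi and H. Xu. Clustering partially observed graphs via convex optimization. *JMLR*, 15, 2014.

[5] R. K. Vinayak, S. Oymak and B. Hassibi. Graph clustering with missing data: convex algorithms and analysis. In *NIPS*, 2014.

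[6] G. Braun, H. Tyagi and C. Biernacki. Clustering multilayer graphs with missing nodes. arXiv:2103.03235, 2021.

[7] L. Zheng, A. Chang and G. I. Allen. Cluster quilting: spectral clustering for patchwork learning. arXiv:2406.13833, 2024.

[8] V. Cohen-Addad, T. d'Orsi, S. Lattanzi and R. Nasser. Multi-view stochastic block models. arXiv:2406.04860, 2024.

[9] Y. Zhang, Z. Ma, Q. Zhang, Z. Wang and X. Li. Community detection in the multi-view stochastic block model. arXiv:2401.09510, 2024.

[10] U. Feige and J. Kilian. Heuristics for semirandom graph problems. *JCSS*, 63, 2001.

[11] A. Moitra, W. Perry and A. S. Wein. How robust are reconstruction thresholds for community detection? In *STOC*, 2016.

[12] Y. Chen, S. Sanghavi and H. Xu. Improved graph clustering. *IEEE Transactions on Information Theory*, 60, 2014.

[13] D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40, 2011.

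[14] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

[15] I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43, 1956.

[16] G. Valiant and P. Valiant. Estimating the unseen: an n/log(n)-sample estimator for entropy and support size, shown optimal via new CLTs. In *STOC*, 2011.

[17] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47, 2019.

[18] A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 113, 2016.

[19] W. A. Link. Nonidentifiability of population size from capture-recapture data with heterogeneous detection probabilities. *Biometrics*, 59, 2003.

[20] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10, 1990.

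[21] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

[22] K. Fan. Minimax theorems. *PNAS*, 39, 1953.

[23] M. E. J. Newman. Network structure from rich but noisy data. *Nature Physics*, 14, 2018.

[24] C. M. Le, K. Levin and E. Levina. Estimating a network from multiple noisy realizations. *Electronic Journal of Statistics*, 12, 2018.

[25] J. Ding, T. d'Orsi, R. Nasser and D. Steurer. Robust recovery for stochastic block models. arXiv:2111.08568, 2021.

[26] A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Annals of Statistics*, 37, 2009.
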